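# Choosing the number of classes in the weighted stochastic block model when the weights are not gamma

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted stochastic block model of Ng and Murphy gives the edges gamma weights and chooses the number of classes by the integrated completed likelihood (ICL). We determine when this choice survives misspecification of the weights. The network is a dense block model with a fixed number of distinguishable classes, and its weights and their logarithms have finite means. The criterion is maximized over all allocations, with no minimum class size, and over a fixed box of edge parameters. Suppose that the box contains the best-fitting parameters in its interior and extends at least one unit above every best-fitting shape. We prove that ICL is then consistent if and only if every weight distribution is exactly gamma. Otherwise it selects at least order $\sqrt{n/\log n}$ classes on $n$ vertices, and $n^{1/2+o(1)}$ classes if the weights and their logarithms have all moments. An example shows that the margin of one unit is sharp. No penalty of order $o(n)$ removes the failure, while under exponential moments a penalty of order $n$ does.

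**Keywords** Weighted stochastic block model · Model selection · Integrated completed likelihood · Misspecification · Lower bounds

## 1 Introduction

Many networks record the strength of each interaction as well as its presence. A probability model for such a network needs a distribution for these weights, and the distribution is usually chosen for convenience.

The stochastic block model (SBM) of Holland et al. (1983) has been extended to weighted graphs by Mariadassou et al. (2010) and Aicher et al. (2015), among others. Ng and Murphy (2021) introduced a weighted SBM (WSBM) with Bernoulli edges and gamma weights, choosing the gamma family for its flexibility. They proved consistency of the parameter estimates, derived an ICL criterion for the number of classes, and supported the criterion by simulations with gamma weights. In their application a weight is the total duration of a random number of bicycle trips, which need not be gamma distributed. It is therefore natural to ask how far the criterion remains valid outside the gamma family.

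The ICL is due to Biernacki et al. (2000) and was adapted to graphs by Daudin et al. (2008). For binary graphs, consistent likelihood criteria with penalties of order at least $n$ were given by Wang and Bickel (2017) and Hu et al. (2020). Cerqueira and Leonardi (2020) obtained consistency with a logarithmic penalty, and the size of the penalty is studied further in arXiv:2612.10641. These results assume a correctly specified edge distribution. Saldaña et al. (2017) proposed a composite likelihood criterion for dependent edges, and Liu and Li (2024) proposed a spectral method for weighted graphs that needs no likelihood.

For independent observations, misspecified mixture components can make the posterior number of components diverge (Cai et al. 2021), because extra components improve the fitted density. A main attraction of ICL is that its entropy term resists this effect (Biernacki et al. 2000; Baudry 2015). One might expect even greater stability in a block model. The weights within a block are independent and identically distributed, so splitting its vertices cannot improve the limiting log-likelihood per edge.

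In this paper we show that the ICL of the gamma WSBM has no such stability. Under the assumptions of Sect. 2, the maximized criterion is consistent for gamma weights and for no other weight distribution. Underdispersed weights fail as well as overdispersed ones. When all moments are finite, the selected number of classes is $n^{1/2+o(1)}$, however small the fixed departure from the gamma family. To our knowledge, neither a characterization of consistency nor the rate of overestimation was previously available for a block model with misspecified weights.

## 2 Model specification

We describe the law of the data, the criterion applied to them, and the assumptions.

### 2.1 Generative model

A directed graph on $n$ vertices is generated as follows. No parameter depends on $n$.

- The labels $Z_1,\dots,Z_n$ are independent, with $\mathbb P(Z_i=q)=\theta_q^*>0$ for $q\in[Q]=\{1,\dots,Q\}$.
- Given the labels, the weights $Y_{ij}$, $i\ne j$, are independent. If $Z_i=q$ and $Z_j=l$, then $Y_{ij}=0$ (no edge) with probability $1-\pi_{ql}^*$. Otherwise $Y_{ij}$ is drawn from a distribution $F_{ql}$ on $(0,\infty)$.

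The WSBM is the case in which every $F_{ql}$ is gamma.

### 2.2 Selection criterion

Let $f(\cdot\,;\alpha,\beta)$ be the gamma density with shape $\alpha$ and rate $\beta$. For $\phi=(\pi,\alpha,\beta)$, put $p(0;\phi)=1-\pi$ and $p(y;\phi)=\pi f(y;\alpha,\beta)$ for $y>0$. The unrestricted likelihood is unbounded. Following Assumptions 2 and 6 of Ng and Murphy (2021), we restrict $\phi$ to a fixed box
$$K=[\zeta,1-\zeta]\times[\alpha_c,\alpha_C]\times[\beta_c,\beta_C]\subset(0,1)\times(0,\infty)^2 .$$

A fit with $M$ classes consists of an allocation $z\in[M]^n$, a probability vector $\theta$ on $[M]$, and an array $\phi\in K^{M\times M}$. Its complete-data log-likelihood is
$$\ell(z,\theta,\phi)=\sum_i\log\theta_{z_i}+\sum_{i\ne j}\log p(Y_{ij};\phi_{z_iz_j}).$$
Define
$$V(M)=\max_{D,\theta,\phi}\big\{E_{z\sim D}\,\ell(z,\theta,\phi)+\mathrm{Ent}(D)\big\},\tag{1}$$
where Ent is Shannon entropy and $D$ ranges over one of three families of distributions on $[M]^n$:

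- point masses, which give the maximized complete-data log-likelihood;
- product distributions, which give the maximized variational bound;
- all distributions, which give the maximized log-likelihood.

Every result below holds for each of the three choices. The penalty of Ng and Murphy (2021) is
$$\mathrm{pen}(M)=\tfrac32M(M+1)\log\{n(n-1)\}+\tfrac{M-1}{2}\log n ,$$
and $\hat Q$ denotes any maximizer of $V(M)-\mathrm{pen}(M)$ over $1\le M\le n$.

The first choice is their ICL with the allocation estimated by maximizing the criterion, as in Côme and Latouche (2015). We study this maximum, rather than the output of a particular local search. No lower bound is imposed on the fitted class sizes.

### 2.3 Assumptions

**Assumption 1** No $F_{ql}$ is a point mass, and $\int(y+|\log y|)\,dF_{ql}(y)<\infty$ for all $q,l$.

Under (A1) there is a unique gamma distribution $\mathrm{Ga}(\alpha_{ql}^*,\beta_{ql}^*)$ with the same means of $y$ and $\log y$ as $F_{ql}$. This follows from Jensen's inequality, since $\log\alpha-\psi(\alpha)$ decreases from $\infty$ to $0$, where $\psi$ is the digamma function. We call $\phi_{ql}^*=(\pi_{ql}^*,\alpha_{ql}^*,\beta_{ql}^*)$ the best-fitting parameter.

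**Assumption 2** Every $\phi_{ql}^*$ lies in the interior of $K$.

**Assumption 3** If $q\ne q'$, then $\phi_{ql}^*\ne\phi_{q'l}^*$ or $\phi_{lq}^*\ne\phi_{lq'}^*$ for some $l$.

**Assumption 4** $\alpha_{ql}^*+1\le\alpha_C$ for all $q,l$.

**Assumption 5** For some $t>0$, $\int e^{t(y+|\log y|)}\,dF_{ql}(y)<\infty$ for all $q,l$.

(A3) says that the fitted model can distinguish the true classes. When $0<\pi^*_{ql}<1$, (A2) and (A4) hold for every sufficiently large box. (A5) is not needed for the lower bound.

## 3 Domination by the gamma family

The behaviour of $\hat Q$ is governed by the quantities
$$\rho_{ql}=\sup_{\alpha_c\le\alpha\le\alpha_C,\ \beta_c\le\beta\le\beta_C}\ \int\frac{f(y;\alpha,\beta)}{f(y;\alpha_{ql}^*,\beta_{ql}^*)}\,dF_{ql}(y).$$
Under (A2) we have $\rho_{ql}\in[1,\infty]$. We call $F_{ql}$ *dominated* if $\rho_{ql}=1$. Every gamma distribution satisfying (A2) is dominated.

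Domination is the central condition of van Erven et al. (2015) for logarithmic loss at learning rate one. Its failure underlies the Bayesian inconsistency found by Grünwald and van Ommen (2017) in regression. Grünwald et al. (2024) give many pairs of distinct exponential families for which an inequality of this type holds. The gamma family leaves no such room once its shape may increase by one.

**Theorem 1** *(i) Under (A1), (A2) and (A4), $F_{ql}$ is dominated if and only if it is a gamma distribution.*

*(ii) Let $\alpha_c<\alpha^*<\alpha_C<\alpha^*+1$ and $\beta_c<\beta^*<\beta_C$. There is a distribution with a continuous density and best-fitting parameters $(\alpha^*,\beta^*)$ which is dominated and is not gamma.*

Part (i) rests on the identity $1=e^{-ty}+\int_0^t ye^{-vy}\,dv$. This writes a gamma distribution as a mixture of others with slightly larger rates and with shapes larger by zero or one.

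## 4 Choosing the number of classes

Our main result is a lower bound. If a single block is not dominated, then tripling the number of classes gains an amount of order $n$, and it continues to do so up to $\sqrt n$ classes.

**Theorem 2** *Assume (A1) and (A2), and suppose that some $F_{ql}$ is not dominated. There is $c>0$ such that, with probability tending to one,*
$$V(3M)\ge V(M)+cn\qquad\text{for all }Q\le M\le\sqrt n,\tag{2}$$
*and*
$$\hat Q\ge c\sqrt{n/\log n}.$$

The proof selects a bounded set of vertices, and then separates the vertices whose weights from this set happen to favour a wrong gamma parameter. Choosing a few rows and then the best columns is familiar from the search for large submatrices (Gamarnik and Li 2018). Here the likelihood gained exceeds the entropy paid, and the split can be imposed on an existing optimal fit.

The proof also shows that capping the search does not help. If it is limited to $M\le M_{\max}$ for a fixed $M_{\max}\ge Q$, the selected value exceeds $M_{\max}/3$ with probability tending to one.

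The next theorem shows that the lower bound has the correct exponent when all moments are finite.

**Theorem 3** *Assume (A1) and (A2). There is a constant $C$ such that the following hold with probability tending to one.*

*(i) Under (A5), $\hat Q\le C\sqrt n$.*

*(ii) If $y$ and $|\log y|$ have finite $k$th moments under every $F_{ql}$, for a fixed $k\ge4$, then $\hat Q\le Cn^{1/2+1/k}$.*

Domination is also sufficient for consistency.

**Theorem 4** *Assume (A1)–(A3). If every $F_{ql}$ is dominated, then $\mathbb P(\hat Q=Q)\to1$.*

Theorems 1–4 combine into the following characterization.

**Corollary 1** *Under (A1)–(A4), $\mathbb P(\hat Q=Q)\to1$ if and only if every $F_{ql}$ is a gamma distribution. If some $F_{ql}$ is not gamma, and $y$ and $|\log y|$ have all moments in every block, then*
$$\frac{\log\hat Q}{\log n}\longrightarrow\frac12\quad\text{in probability}.$$

For example, take a network with one class and a box satisfying (A2) and (A4). If the weights are log-normal, uniform, or gamma variables rounded up to integers, then ICL selects $n^{1/2+o(1)}$ classes. By Theorems 1(ii) and 4, the corollary becomes false if the number $1$ in (A4) is replaced by any smaller positive number.

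## 5 Larger penalties

Hu et al. (2020) add a multiple of $n\log M$ to the penalty for the binary SBM. For gamma weights, Theorem 4 shows that ICL needs no such term. For other weights, a correction of order $n$ is both necessary and sufficient in the following sense.

**Proposition 1** *(i) Assume (A1), (A2) and (A4), and suppose that some $F_{ql}$ is not gamma. If a penalty satisfies $\mathrm{pen}'(3Q)-\mathrm{pen}'(Q)=o(n)$, then $Q$ maximizes $V-\mathrm{pen}'$ with probability tending to zero.*

*(ii) Assume (A1)–(A3) and (A5). There is a constant $\kappa_0$, depending on the true model and on $K$, such that the penalty $\mathrm{pen}(M)+\kappa_n n\log M$ selects $Q$ with probability tending to one whenever $\kappa_0\le\kappa_n=o(n)$.*

## 6 Discussion

Under (A1)–(A4), the validity of the maximized ICL cannot be extended to any weight distribution outside the gamma family. The cause is the free shape parameter, which is also the reason for choosing that family. Bounding the shape removes the degeneracy of the likelihood, but one spare unit of shape is enough to produce the failure.

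The results are asymptotic, and the constant in Theorem 2 may be very small for nearly gamma weights. They do not show that the classes found in any particular data set are spurious. A local search may also miss the improving splits, in which case the selected number of classes reflects the search as well as the criterion.

Two questions remain open. Under (A5), a factor $\sqrt{\log n}$ separates our bounds on $\hat Q$. Also, the lower bound uses some classes of bounded size, and it would be useful to characterize consistency when every fitted class is required to be large.

## Auxiliary results

We assume (A1) and (A2) throughout. Let $\mathcal C_q=\{i:Z_i=q\}$ and $\gamma=\min_q\theta_q^*/2$. We condition on $Z$ and suppose that $|\mathcal C_q|\ge\gamma n$ for all $q$, which holds with probability tending to one (w.h.p.). All bounds are uniform in such $Z$. The positive constants $c,C$ depend only on the true model and $K$, and may change from line to line.

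Put $T(0)=0$ and $T(y)=(1,y,\log y)$ for $y>0$. Then
$$\log p(y;\phi)=\eta(\phi)\cdot T(y)+\log(1-\pi)$$
is a minimal exponential family, with mean
$$\mu(\phi)=\pi\,\big(1,\ \alpha/\beta,\ \psi(\alpha)-\log\beta\big).$$
The maps $\eta$ and $\mu$ are smooth and injective with nonsingular Jacobians, so they are bi-Lipschitz on $K$. For some $c_0>0$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\phi,\phi')\ge2c_0\|\phi-\phi'\|^2$ on $K$. Moreover,
$$|\log p(y;\phi)-\log p(y;\phi')|\le C(1+\|T(y)\|)\,\|\phi-\phi'\|.\tag{3}$$

Write $T_{ij}=T(Y_{ij})$ and $\xi_{ij}=T_{ij}-\mu(\phi_{Z_iZ_j}^*)$. The $\xi_{ij}$ are independent and centred. For a fit $(z,\phi)$, define
$$r_{ij}=\log\frac{p(Y_{ij};\phi_{z_iz_j})}{p(Y_{ij};\phi_{Z_iZ_j}^*)}=\{\eta(\phi_{z_iz_j})-\eta(\phi_{Z_iZ_j}^*)\}\cdot\xi_{ij}-\mathrm{KL}(\phi_{Z_iZ_j}^*,\phi_{z_iz_j}),\tag{4}$$
$$R(z,\phi)=\sum_{i\ne j}r_{ij},\qquad\Delta(z,\phi)=\sum_{i\ne j}\|\phi_{z_iz_j}-\phi_{Z_iZ_j}^*\|^2 .$$
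Let $n_a$ be the size of the fitted class $a$, and set
$$H(z)=\sum_a n_a\log(n/n_a),\qquad G(z)=\max_\phi R(z,\phi)-H(z).$$

From now on we subtract $\sum_{i\ne j}\log p(Y_{ij};\phi_{Z_iZ_j}^*)$ from every $V(M)$, which affects no comparison. The objective in (1) becomes $E_DR-\mathrm{KL}(D,\theta^{\otimes n})$. For all three criteria, therefore,
$$V(M)\le\max_{z,\phi}R(z,\phi),\qquad V(M)\le\log\sum_{z\in[M]^n}e^{G(z)}.\tag{5}$$
Using the true allocation gives
$$V(M)\ge-H(Z)\ge-n\log Q\qquad(M\ge Q).\tag{6}$$

The first lemma controls all fits simultaneously. The form $M^2+n\log M$ of the bound is familiar from graphon estimation (Gao et al. 2015).

**Lemma 1** *(a) Let $L=1$ under (A5), and let $L=n^{2/k}$ under the moment condition of Theorem 3(ii). W.h.p., for all $M\le n$ and all $z,\phi$,*
$$R(z,\phi)+c_0\Delta(z,\phi)\le C\{M^2+Ln\log(2M)\}.$$

*(b) With no further moment condition, the left side is at most $o_P(n^2)$, uniformly in $M\le\sqrt n$, $z$ and $\phi$.*

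*Proof* Divide the pairs $(i,j)$ into at most $M^2Q^2$ cells according to $(z_i,z_j,Z_i,Z_j)$. Consider a cell with $N$ pairs, and let $S$ be the sum of its $\xi_{ij}$. By (4), its contribution to $R+c_0\Delta$ is at most
$$\sup_{0\le x\le\operatorname{diam}K}\big(Cx\|S\|-c_0Nx^2\big)\le CU,\qquad U=\min\big(\|S\|^2/N,\ \|S\|\big).$$

Suppose first that (A5) holds. Bernstein's inequality gives $\mathbb P(U>x)\le6e^{-cx/L}$, and $EU^2\le E\|S\|^4/N^2\le C$. For $t=c/(4L)$ we have $Ee^{2tU}\le7$, and hence
$$Ee^{tU}\le1+tE(Ue^{tU})\le1+t\,(EU^2)^{1/2}(Ee^{2tU})^{1/2}\le e^{Ct}.$$
The cells are independent. For fixed $z$, it follows that
$$\mathbb P\Big(\sum_{\text{cells}}U>CM^2Q^2+2t^{-1}n\log(2M)\Big)\le(2M)^{-2n}.$$
A union bound over the $M^n$ allocations and over $M$ proves (a) in this case.

In the other cases, let $\xi_{ij}'$ be the centred version of $T_{ij}\mathbf 1\{\|T_{ij}\|\le L\}$. Replacing $\xi$ by $\xi'$ in (4) changes $R$ by at most $C\sum\|\xi_{ij}-\xi_{ij}'\|$.

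Take $L=n^{2/k}$. W.h.p. no $T_{ij}$ is truncated, and the change is then at most $Cn^2L^{1-k}=CL$. The $\xi_{ij}'$ are bounded by $2L$ and have bounded fourth moments. Both bounds on $U$ therefore remain valid, and (a) follows as before.

For (b), fix $L$. The same argument bounds the truncated expression by $O(n\log n)$ for $M\le\sqrt n$. The truncation error has mean at most $Cn^2\max_{i\ne j}E[\|T_{ij}\|;\|T_{ij}\|>L]$. Let $n\to\infty$ and then $L\to\infty$. □

For an allocation $z$, let $n_{aq}$ be the number of vertices with fitted label $a$ and true label $q$. Let $\sigma(a)$ maximize $n_{aq}$ over $q$. Call vertex $i$ *misplaced* if $Z_i\ne\sigma(z_i)$, and let $b(z)$ be the number of misplaced vertices. Put
$$d(a,q)=\sum_{j=1}^n\big(\|\phi_{az_j}-\phi_{qZ_j}^*\|^2+\|\phi_{z_ja}-\phi_{Z_jq}^*\|^2\big).$$

**Lemma 2** *Under (A3), every fit satisfies*
$$cn\,b(z)\le\sum_i d(z_i,Z_i)\le2\Delta(z,\phi)+Cn .$$

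*Proof* The sum equals $2\Delta$ plus $n$ bounded diagonal terms. For $q\ne q'$, (A3) and the triangle inequality give $d(a,q)+d(a,q')\ge2cn$. Thus, for each $a$, all true labels $q$ but at most one satisfy $d(a,q)\ge cn$. At least $n_a-n_{a\sigma(a)}$ vertices of class $a$ have such a label. □

**Lemma 3** *The sum of $e^{H(Z)-H(z)}$ over the allocations with a given table $(n_{aq})$ is at most $e^h$, where*
$$h=\sum_{a,q}n_{aq}\log(n_a/n_{aq})\le b(z)(1+\log n).$$

*Proof* The number of these allocations is a product of multinomial coefficients, and is at most $\exp\sum n_{aq}\log(|\mathcal C_q|/n_{aq})$. Each of them has $H(Z)-H(z)=\sum n_{aq}\log(n_a/|\mathcal C_q|)$. This gives the bound $e^h$.

The terms of $h$ with $q\ne\sigma(a)$ total at most $b(z)\log n$. The other terms total at most $b(z)$, because $\log(1+x)\le x$. □

Divide each side of $K$ into $\lceil n/M\rceil$ equal parts. The resulting grid $K_M$, endpoints included, has at most $(3n/M)^3$ points.

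**Lemma 4** *Let $\hat\phi$ maximize $R(z,\cdot)$, and let $\tilde\phi\in K_M^{M\times M}$ be obtained by rounding each coordinate to a nearest grid value. Then $R(z,\tilde\phi)\ge R(z,\hat\phi)-CM^2$.*

*Proof* Coordinates at an endpoint do not move, and the partial derivatives in the other coordinates vanish at $\hat\phi$. The Hessian of $\log p(y;\cdot)$ is bounded on $K$, uniformly in $y$. Taylor's formula bounds the loss by $Cn^2(M/n)^2$. □

## Proof

### Proof of Theorem 1

We omit the block indices and let $F^*=\mathrm{Ga}(\alpha^*,\beta^*)$. We have
$$\frac{f(y;\alpha^*+s,\beta^*+t)}{f(y;\alpha^*,\beta^*)}=\frac{y^se^{-ty}}{\int x^se^{-tx}\,dF^*(x)}.$$
Hence $F$ is dominated if and only if
$$\Lambda(s,t):=\int y^se^{-ty}\,d(F-F^*)(y)\le0\tag{7}$$
on the rectangle $\mathcal R=[\alpha_c-\alpha^*,\alpha_C-\alpha^*]\times[\beta_c-\beta^*,\beta_C-\beta^*]$.

(i) If $F$ is gamma, then $F=F^*$ and (7) holds. Conversely, assume (7) and let $0\le t\le\beta_C-\beta^*$. By (A4) and Fubini's theorem,
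$$0\ge\Lambda(0,t)=-\int_0^t\Lambda(1,v)\,dv\ge0 .$$
The Laplace transforms of $F$ and $F^*$ thus agree on an interval of positive length, so $F=F^*$.

(ii) In this part $\pi$ denotes the usual constant. For continuous $g$ with compact support in $(0,\infty)$, put $\Lambda_g(s,t)=\int y^se^{-ty}g(y)\,dy$. Let $\mathcal E$ be the closure in $C^2(\mathcal R)$ of the linear space of these functions.

Approximating point masses shows that $\mathcal E$ contains $e_x(s,t)=\exp(sx-te^x)$ for every real $x$. The map $x\mapsto e_x$ is entire, with values in the complexification of $C^2(\mathcal R)$. So $\mathcal E$ contains all its derivatives at $x=0$. By Taylor expansion, $\mathcal E$ also contains the real and imaginary parts of $e_{2\pi\mathrm i}=e^{2\pi\mathrm is}e^{-t}$. Since
$$(\partial_x^2-\partial_x)e_x\big|_{x=0}=\{(s-t)^2-s\}e^{-t},$$
the function
$$\Lambda_0(s,t)=-e^{-t}\big\{(s-t)^2+\omega(s)+N(1-\cos2\pi s)\big\},\qquad\omega(s)=\frac{\sin2\pi s}{2\pi}-s,$$
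belongs to $\mathcal E$ for every $N>0$.

We have $\omega(s)>0$ for $s<0$, and $\omega(s)=O(s^3)$ near zero. Because $\alpha_C-\alpha^*<1$, the ratio $|\omega(s)|/(1-\cos2\pi s)$ is bounded on $(0,\alpha_C-\alpha^*]$. Choose $N$ larger than this bound. Then $\Lambda_0<0$ on $\mathcal R\setminus\{0\}$. At the origin its value and gradient vanish, and its quadratic part is $-(s-t)^2-2\pi^2Ns^2$. Hence $\Lambda_0\le-2c(s^2+t^2)$ on $\mathcal R$ for some $c>0$.

The linear map
$$g\mapsto(\Lambda_g(0),\nabla\Lambda_g(0))=\int(1,\log y,-y)\,g(y)\,dy$$
is onto $\mathbb R^3$. Correcting an approximating sequence by vanishing multiples of three fixed functions, we can therefore approximate $\Lambda_0$ in $C^2(\mathcal R)$ by functions $\Lambda_g$ whose value and gradient vanish at the origin. For a close enough approximation, Taylor's formula gives $\Lambda_g\le-c(s^2+t^2)$ on $\mathcal R$.

For small $\varepsilon>0$, the function $f(\cdot\,;\alpha^*,\beta^*)+\varepsilon g$ is a probability density with the same means of $y$ and $\log y$ as $F^*$. It satisfies (7). It differs from the density of $F^*$, so it is not gamma. □

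### Proof of Theorem 2

*Step 1: favourable submatrices.* Let $F_{ql}$ be a distribution that is not dominated, and let $Y$ have the law of a weight in block $(q,l)$, including its atom at zero. There is $\phi^\circ=(\pi_{ql}^*,\alpha,\beta)\in K$ such that
$$r^\circ(y)=\log\frac{p(y;\phi^\circ)}{p(y;\phi_{ql}^*)}$$
satisfies $Ee^{r^\circ(Y)}\in(1,\infty]$. Choose an integer $J$ with
$$\lambda=E\big[e^{r^\circ(Y)};\ |r^\circ(Y)|\le J\big]>1 .$$
If $W_m$ is a sum of $m$ independent copies of $r^\circ(Y)$, then
$$\lambda^m\le E\big[e^{W_m};\ |W_m|\le mJ\big]\le\sum_{u=-mJ}^{mJ}e^{u+1}\,\mathbb P(W_m\ge u).$$
Thus $\max_u e^u\,\mathbb P(W_m\ge u)\to\infty$ as $m\to\infty$. We may therefore fix $m$ and $u$ so that $\delta=\frac\gamma2\,\mathbb P(W_m\ge u)$ is positive and
$$u\ge\log(1/\delta)+2.\tag{8}$$

For a set $A\subset\mathcal C_q$ of size $m$, count the vertices $j\in\mathcal C_l\setminus A$ with $\sum_{i\in A}r^\circ(Y_{ij})\ge u$. The count is binomial with mean at least $2\delta n-m$. Apply Hoeffding's inequality and a union bound over the at most $n^m$ sets $A$. W.h.p., every such $A$ has a set $B\subset\mathcal C_l\setminus A$ with
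$$|B|=\lceil\delta n\rceil,\qquad\sum_{i\in A,\ j\in B}r^\circ(Y_{ij})\ge u|B|.\tag{9}$$

*Step 2: choice of $A$.* Let $M\le\sqrt n$ satisfy $V(M)\ge-n^{3/2}$, and let $(D,\theta,\phi)$ attain $V(M)$. All estimates below are uniform in such $M$. Since $E_DR\ge V(M)$, Lemma 1(b) gives $E_D\Delta=o_P(n^2)$.

For any fixed $L$, (3) and the Cauchy–Schwarz inequality give
$$E_D\sum_{i\ne j}|r_{ij}|\le C(1+L)\,n\,(E_D\Delta)^{1/2}+C\sum_{i\ne j}(1+\|T_{ij}\|)\,\mathbf 1\{\|T_{ij}\|>L\}.$$
By (A1), the mean of the last sum is an arbitrarily small multiple of $n^2$ when $L$ is large. The left side is therefore $o_P(n^2)$.

Let $A$ consist of the $m$ vertices $i\in\mathcal C_q$ with the smallest values of $E_D\sum_{j\ne i}|r_{ij}|$. Then
$$E_D\sum_{i\in A}\sum_{j\ne i}|r_{ij}|=o_P(n).\tag{10}$$
Take $B$ as in (9). This is allowed although $A$ depends on the data, because (9) holds for all $A$ simultaneously.

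*Step 3: the refined fit.* Give vertex $i$ the type $\tau_i=1$ if $i\in A$, the type $\tau_i=2$ if $i\in B$, and the type $\tau_i=3$ otherwise. Let $w_\tau$ be the proportion of vertices of type $\tau$. On the label set $[M]\times[3]$, define
$$z_i'=(z_i,\tau_i),\qquad\theta'_{(a,\tau)}=\theta_aw_\tau,\qquad\phi'_{(a,\tau),(a',\tau')}=\begin{cases}\phi^\circ,&(\tau,\tau')=(1,2),\\ \phi_{aa'},&\text{otherwise.}\end{cases}$$
The image of $D$ under $z\mapsto z'$ has the same entropy as $D$. It is a point mass or a product distribution whenever $D$ is, so it is admissible in (1).

Only the edge terms in $A\times B$ change. By (9) and (10), their expected sum increases by at least $u|B|-o_P(n)$. The label terms decrease by
$$-\sum_i\log w_{\tau_i}\le m\log n+|B|\log(1/\delta)+m+|B|.$$
Combining these bounds with (8) gives
$$V(3M)-V(M)\ge|B|-o_P(n)\ge\delta n/2\tag{11}$$
w.h.p. By (6), this covers every $M$ with $Q\le M\le\sqrt n$, which proves (2).

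Finally, let $M\le c\sqrt{n/\log n}$, with $c$ small enough that $\mathrm{pen}(3M)<\delta n/2$. If $V(M)\ge-n^{3/2}$, then $3M$ has a strictly larger criterion than $M$ by (11). Otherwise $Q$ does, by (6). In both cases $\hat Q\ne M$. □

### Proof of Theorem 3

Compare the criterion at $\hat Q$ and at $Q$. By (5), (6) and Lemma 1(a), w.h.p.
$$\hat Q^2\log n\le\mathrm{pen}(\hat Q)\le V(\hat Q)-V(Q)+\mathrm{pen}(Q)\le C(\hat Q^2+Ln\log n).$$
For large $n$ this gives $\hat Q^2\le CLn$, where $L=1$ in (i) and $L=n^{2/k}$ in (ii). □

### Proof of Theorem 4

Domination and (A2) imply (A5), by (7) with $s=\pm\varepsilon$ and $t=-\varepsilon$. If $\phi_{z_iz_j}=(\pi,\alpha,\beta)$, then $Ee^{r_{ij}}\le1-\pi+\pi\rho_{Z_iZ_j}=1$. Hence
$$Ee^{R(z,\phi)}\le1\quad\text{for every fixed }(z,\phi).\tag{12}$$
We combine (12) with Markov's inequality, as in the coding argument of Barron and Cover (1991). The main task is to avoid paying for the labels and parameters that the $Q$-class fit already has. By Theorem 3, it suffices to consider $M\le C\sqrt n$.

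Call $z\in[M]^n$ *competitive* if $G(z)\ge-n\log(2MQ)$. The other allocations contribute at most $2^{-n}e^{-H(Z)}$ to $\sum_ze^{G(z)}$. For a competitive $z$ with maximizer $\hat\phi$, Lemmas 1 and 2 give
$$\Delta(z,\hat\phi)\le Cn\log(2M),\qquad b(z)\le b_M:=\lceil C\log(2M)\rceil.\tag{13}$$

*Step 1: $M<Q$.* Some true label is not a value of $\sigma$, so $b(z)\ge\gamma n$ for every $z$. No allocation is competitive, and (5) and (6) give $V(M)\le V(Q)-n\log2$. The penalties differ by $O(\log n)$, so $M$ is not selected.

*Step 2: large $M$.* At most $Q^M(n+1)^M(MQ+1)^{b_M}$ tables have $b(z)\le b_M$. To see this, choose $\sigma$, then the entries $n_{a\sigma(a)}$, and then the cells of the misplaced vertices. Lemma 3 gives
$$\log\sum_{z:\,b(z)\le b_M}e^{H(Z)-H(z)}\le M\log n+CM+C\log(2M)\log n .$$

Sum $e^{R(z,\phi)+H(Z)-H(z)}$ over these $z$ and over $\phi\in K_M^{M\times M}$. The probability that this sum exceeds $n$ times its mean is at most $1/n$. Now use (12), Lemma 4, (5), (6) and a union bound over $M\le C\sqrt n$. W.h.p., for all these $M$,
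$$V(M)-V(Q)\le3M^2\log(n/M)+CM^2+M\log n+C\log(2M)\log n .$$
Since $\mathrm{pen}(M)\ge3M(M+1)\log n-CM^2$, the criterion at $M$ minus the criterion at $Q$ is at most
$$-M^2(3\log M-C)-\{2M-C\log(2M)\}\log n .$$
This is negative for every $M$ above a constant $M_0$.

*Step 3: misplaced vertices.* Fix $M$ with $Q<M\le M_0$. For competitive $z$, (13) now reads $\Delta\le Cn$ and $b(z)\le C$. Each true label $q$ therefore has a fitted class $a(q)$ of size at least $\gamma n/M$ with $\sigma(a(q))=q$.

Call a fitted class *large* if it has at least $\sqrt{\log n}$ vertices. Lemma 2 shows that every large class $a$ satisfies, at $\hat\phi$,
$$d(a,\sigma(a))\le Cn/\sqrt{\log n}.\tag{14}$$

W.h.p., for every $i$ and every $q\ne Z_i$,
$$\sum_{j\ne i}\big(1+\|T_{ij}\|^2+\|T_{ji}\|^2\big)\le Cn,\qquad\sum_{j\ne i}\log\frac{p(Y_{ij};\phi_{Z_iZ_j}^*)\,p(Y_{ji};\phi_{Z_jZ_i}^*)}{p(Y_{ij};\phi_{qZ_j}^*)\,p(Y_{ji};\phi_{Z_jq}^*)}\ge cn.\tag{15}$$
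Indeed, by (4) and (A3), the mean of the second sum is at least a positive multiple of $n$. Both sums have independent terms with all moments bounded. A deviation of order $n$ therefore has probability $O(n^{-2})$, and a union bound applies.

Suppose that a competitive $z$ has a misplaced vertex $i$ in a large class $a$. Move $i$ to $a(Z_i)$ and call the result $z'$. By (3), (14), (15) and the Cauchy–Schwarz inequality, $R(z',\hat\phi)-R(z,\hat\phi)$ is within $o(n)$ of the second sum in (15) with $q=\sigma(a)$. Also $|H(z')-H(z)|\le1+\log n$. Hence $G(z')\ge G(z)+cn$.

Each $z'$ arises from at most $nM$ allocations $z$. These allocations therefore account for at most a fraction $nMe^{-cn}$ of $\sum_ze^{G(z)}$.

Let $\mathcal Z$ be the set of allocations in which no large class has a misplaced vertex and each $\mathcal C_q$ contains a fitted class $a(q)$ of size at least $\gamma n/M$. This set does not depend on the weights. We have shown that w.h.p.
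$$\sum_ze^{G(z)}\le2\sum_{z\in\mathcal Z\text{ competitive}}e^{G(z)}+2^{1-n}e^{-H(Z)}.\tag{16}$$

For $z\in\mathcal Z$, the quantity $h$ in Lemma 3 is at most $M\sqrt{\log n}\,\log Q$. There are at most $n^{M-Q+o(1)}$ possible tables, since the rows of the small classes have $n^{o(1)}$ choices and the sizes of the classes $a(q)$ are determined by the other rows. Therefore
$$\sum_{z\in\mathcal Z}e^{H(Z)-H(z)}\le n^{M-Q+o(1)}.\tag{17}$$

*Step 4: the number of relevant parameters.* We claim that w.h.p., for every competitive $z\in\mathcal Z$, the rounded maximizer satisfies
$$\Big\|\sum_{i\in\mathcal C_q,\ j\in\mathcal C_l,\ i\ne j}\{\mu(\tilde\phi_{z_iz_j})-\mu(\phi_{ql}^*)\}\Big\|\le n\log^3n\qquad\text{for all }q,l.\tag{18}$$

A fitted block with at least $n\log n$ pairs joins two large classes, so it lies inside one true block. Since $\Delta\le Cn$, its entry of $\hat\phi$ is within $C/\sqrt{\log n}$ of the best-fitting parameter, and is thus interior to $K$. By the likelihood equations, the value of $\mu$ at this entry equals the average of $T_{ij}$ over the fitted block.

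The remaining fitted blocks contain $O(n\log n)$ pairs in total, and $\max\|T_{ij}\|\le C\log n$ w.h.p. by (A5). Rounding changes the sum in (18) by $O(n)$. That sum is therefore within $O(n\log^2n)$ of the sum of the $\xi_{ij}$ over the true block, which is $O_P(n)$. This proves (18).

For $z\in\mathcal Z$, let $\Phi(z)$ be the set of grid arrays satisfying (18). It does not depend on the weights. Fix the $M^2-Q^2$ entries other than those indexed by $(a(q),a(l))$. The block $(a(q),a(l))$ has at least $cn^2$ pairs, all in $\mathcal C_q\times\mathcal C_l$, and $\mu$ is bi-Lipschitz. So (18) confines its entry to a set of diameter $O(n^{-1}\log^3n)$, which contains $n^{o(1)}$ grid points. Thus
$$|\Phi(z)|\le n^{3(M^2-Q^2)+o(1)}.$$

Apply (12) and Markov's inequality to the sum of $e^{R(z,\phi)+H(Z)-H(z)}$ over $z\in\mathcal Z$ and $\phi\in\Phi(z)$. With (16), (17) and Lemma 4, this gives, w.h.p.,
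$$V(M)-V(Q)\le\{3(M^2-Q^2)+(M-Q)+o(1)\}\log n .$$
On the other hand,
$$\mathrm{pen}(M)-\mathrm{pen}(Q)=\{3(M^2-Q^2)+\tfrac72(M-Q)+o(1)\}\log n .$$
So w.h.p. none of the finitely many remaining values of $M$ is selected. □

### Proof of Proposition 1

For (i), Theorem 1(i) shows that some $F_{ql}$ is not dominated. By (2) with $M=Q$, the criterion is w.h.p. larger at $3Q$ than at $Q$.

For (ii), first let $M>Q$. By (5), (6) and Lemma 1(a), w.h.p. for all such $M$,
$$V(M)-V(Q)\le CM^2+Cn\log(2M).$$
For large $n$, the first term is less than $\mathrm{pen}(M)-\mathrm{pen}(Q)$. The second is at most $\kappa_0n\log(M/Q)$ for a suitable constant $\kappa_0$. Hence $M$ is not selected.

If $M<Q$, every allocation has $b(z)\ge\gamma n$. Lemmas 1 and 2 and (5) then give $V(M)\le-cn^2$ w.h.p. The criterion at $Q$ is at least $-o(n^2)$, so $M$ is again not selected. □
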